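# One-Point Limit Laws of Polynuclear Growth and the KPZ Fixed Point: A Classification for Deterministic Initial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all nondegenerate long-time limit laws of the height above the origin, under arbitrary centering and scaling, for growth from a fixed deterministic profile. We treat the one-dimensional polynuclear growth model with profiles bounded above by $o(|x|)$, and the KPZ fixed point with profiles bounded above by $O(|x|)$. The scale is necessarily $t^{1/3}$, and up to an affine change the law belongs to one of two two-parameter families. One comes from square-root profiles, the other from the Airy process minus a parabola $\kappa u^2$ with $1\le\kappa\le3/2$. All these laws occur on a macroscopically flat substrate. In this setting the result classifies the fluctuations at the endpoint of a flat piece and excludes the Baik–Rains distribution.

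&nbsp;

A one-dimensional surface in the Kardar–Parisi–Zhang (KPZ) class [1] fluctuates on the scale $t^{1/3}$, and the law of the fluctuations remembers how the surface was prepared. Prähofer and Spohn [2], building on [3,4], made this precise for the polynuclear growth (PNG) model. They found the GUE Tracy–Widom law $F_2$ for a droplet, the GOE law $F_1$ for a flat substrate, and the Baik–Rains law $F_0$ for stationary growth. They proposed to read off the law from the macroscopic curvature and the initial roughness, and left the endpoints of flat pieces unclassified.

The list has grown since. General initial data lead to a variational problem for the Airy$_2$ process [5–8]. Products of Tracy–Widom laws appear at shocks [9], and a one-parameter family for homogeneous random data [10]. Closest to our work is that of Quastel and Remenik [11, Examples 1.12 and 1.14]. For the KPZ equation they identified a family of laws produced by square-root profiles. They also derived a parabolic family, together with its squares, from the profiles $|x|^\beta$ with $1/2<\beta<2$. Lower tails of parabolic laws were recently found in [12]. All these results lead from an initial condition to a law, and do not say where the list ends.

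In this letter we show where it ends for deterministic data. Apart from a height offset between the two sides and the limiting value $\kappa=3/2$, nothing can be added to the families of [11]. As in Gnedenko's theorem on maxima [13], the normalization is arbitrary and the initial profile need not have a scaling limit. This is the main difficulty. With a free centering, the relevant part of the substrate may run off to infinity, jump, or spread over many correlation lengths.

We first fix the models. A *profile* is an upper semicontinuous function $\mathbb R\to[-\infty,\infty)$. For an initial profile $f\not\equiv-\infty$, the height above the origin is
$$H(t)=\sup_x\{f(x)+L_t(x)\}.\tag{1}$$

For PNG, $L_t(x)$ is the largest number of nucleation events on a path of speed at most one from $(x,0)$ to $(0,t)$. The events are Poisson with density 2, which differs from [2] only by a choice of units. We put $\ell_t(x)=2\sqrt{t^2-x^2}$, with $L_t=\ell_t=-\infty$ for $|x|>t$.

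For the KPZ fixed point $\mathfrak h$, formula (1) holds in law with $L_t(x)=\ell_t(x)+t^{1/3}A(t^{-2/3}x)$ and $\ell_t(x)=-x^2/t$ [8]. Here $A$ is the Airy$_2$ process, which is stationary, continuous and reflection symmetric in law. Adding a linear function to $f$ reduces any other ray of the fixed point to the vertical one.

Throughout we assume
$$\limsup_{|x|\to\infty}\frac{f(x)}{|x|}\le0\quad\text{(PNG)},\qquad \limsup_{|x|\to\infty}\frac{f(x)}{|x|}<\infty\quad\text{(fixed point)}.\tag{2}$$
The noiseless height and the rescaled fluctuation are
$$m(t)=\max_x\{f(x)+\ell_t(x)\},\qquad Z_t=t^{-1/3}\big(H(t)-m(t)\big).$$

The two families are as follows. For $a,b\in[-\infty,\infty)$, let $g(u)+u^2$ equal $a\sqrt u$ for $u>0$, $b\sqrt{|u|}$ for $u<0$, and $0$ for $u=0$. Then $F^{\rm sq}_{a,b}$ is the law of $\sup(A+g)-\sup g$. For $\kappa>0$ and $d\in[0,\infty]$, put
$$F^{\rm par}_\kappa(r)=\mathbb P\Big(\sup_u\{A(u)-\kappa u^2\}\le r\Big),\qquad F^{\rm par}_{\kappa,d}(r)=F^{\rm par}_\kappa(r)\,F^{\rm par}_\kappa(r+d).$$
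Thus $F^{\rm sq}_{-\infty,-\infty}=F_2$, and $F^{\rm sq}_{0,0}(r)=F^{\rm par}_1(r)=F_1(2^{2/3}r)$ by [6].

**Theorem 1.** *In either model, let $f$ be deterministic and satisfy (2). Suppose that, for some $\alpha_t$ and $\beta_t>0$, the variable $(H(t)-\alpha_t)/\beta_t$ has a nondegenerate limit in law as $t\to\infty$ through all real values. Then $\beta_t\sim{\rm const}\cdot t^{1/3}$, and $Z_t$ converges in law to*

*(i) $F^{\rm sq}_{a,b}$ with $a,b\in[-\infty,\infty)$, or*

*(ii) $F^{\rm par}_{\kappa,d}$ with $1\le\kappa\le3/2$ and $0\le d\le\infty$.*

*If moreover $\limsup_{x\to-\infty}f(x)/|x|<0$, one can take $b=-\infty$ in (i) and $d=\infty$ in (ii).*

**Theorem 2.** *In either model, each law in (i) and (ii) is the limit of $Z_t$ for an integer-valued profile with $f(x)=o(|x|)$. If $b=-\infty$ or $d=\infty$, one may also take $f(x)=\lfloor x\rfloor$ for $x<0$ and $f(x)=o(x)$ for $x\to\infty$.*

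The range of $\kappa$ has a simple meaning. In case (ii) the maximizer of $f+\ell_t$ moves locally like $t^{1/\kappa}$. It has to outrun the correlation length $t^{2/3}$, and it cannot outrun $t$.

&nbsp;

We begin the proofs with some conventions. Write $Z_t=\sup_u(A_t+g_t)$, where
$$A_t(u)=t^{-1/3}(L_t-\ell_t)(t^{2/3}u),\qquad g_t(u)=t^{-1/3}\big[(f+\ell_t)(t^{2/3}u)-m(t)\big]\le0 .$$
For PNG, the law of large numbers and monotonicity give $L_t(x)\le1.9\,t$ for all $|x|>t/2$, with probability tending to one. Since $m(t)\ge2t-C$, we discard these $x$ in probability estimates. On the remaining range put $\gamma(u)=(1-t^{-2/3}u^2)^{1/6}\in[\frac12,1]$ and $\hat A_t=A_t/\gamma$. For the fixed point put $\gamma=1$, so that $\hat A_t=A_t=A$.

Limits of profiles are local Hausdorff limits of hypographs. A sequence that is locally uniformly bounded above has a convergent subsequence, whose limit may be $\equiv-\infty$. We pass to subsequences without relabeling. A profile is *tame* if $g(u)\le C-c|u|$ for some $c>0$, and we then set
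$$T[g](r)=\mathbb P\big(\sup(A+g)>r\big).$$

Let $p(r)=\exp(-\frac43r^{3/2})$. The *level* of a function $\Psi$ is
$$\lim_{r\to\infty}\frac{\log|\Psi(r)/p(r)|}{2\sqrt r}\in[-\infty,\infty).$$
We call $\Psi$ *negligible* if the corresponding upper limit is negative. For example, $r^Cp(r-l)$ has level $l$, and $1-F_2(r)\asymp r^{-3/2}p(r)$ has level zero.

We use three basic facts.

**(A) Local limits.** Let $t\to\infty$, and let $u^1,\dots,u^n$ depend on $t$ and have mutual distances tending to infinity. For PNG assume $u^i=o(t^{1/3})$. Then the processes $A_t(u^i+\cdot)$ converge jointly in law, uniformly on compacts, to independent copies of $A$.

For the fixed point this holds because the blocks of the extended Airy kernel [5] connecting different $u^i$ vanish in the limit. For PNG, each process converges by Lorentz invariance and the convergence of passage times and geodesics to the directed landscape [14].

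Independence for PNG follows as in [9]. Put $x^i=t^{2/3}u^i$, and replace the endpoint $(0,t)$ by $(\epsilon x^i,(1-\epsilon)t)$ in the $i$th process. By continuity of the landscape, the change of the centered process vanishes in probability as $t\to\infty$ and then $\epsilon\to0$. The shortened geodesics stay within order $t^{2/3}$ of segments whose mutual distances are $\gg t^{2/3}$. With high probability they therefore lie in disjoint deterministic strips.

**(B) Correlations.** The process $A$ is the top line of a determinantal line ensemble [5] with density $\varrho(y)=\int_0^\infty{\rm Ai}(y+\lambda)^2d\lambda$. At two positions a distance $D$ apart, the pair density is $\varrho(y)\varrho(y')+K_+K_-$, where
$$K_\pm=\int_0^\infty e^{-D\lambda}{\rm Ai}(y\pm\lambda)\,{\rm Ai}(y'\pm\lambda)\,d\lambda .$$
The function ${\rm Ai}$ is positive and decreasing on $[0,\infty)$, and $|{\rm Ai}(y-\lambda)|\le C{\rm Ai}(y)e^{2\lambda\sqrt y}$ for $y\ge1$, $\lambda\ge0$. Hence, for $y,y'\ge1$ and $D\ge C(\sqrt y+\sqrt{y'})$,
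$$\varrho(y)\ge c\,y^{-1/2}{\rm Ai}(y)^2,\qquad |K_\pm|\le C\,{\rm Ai}(y){\rm Ai}(y')/D.\tag{3}$$

For PNG the same formulas hold for $\hat A_t$ with the extended Bessel kernel [5,15]. The integrals become sums of mesh $\asymp t^{-1/3}$, and $D$ is replaced by the larger number $t^{1/3}|{\rm artanh}(x/t)-{\rm artanh}(x'/t)|$. At each position ${\rm Ai}(y)$ is replaced by $\theta^{1/3}J_{2\theta+y\theta^{1/3}}(2\theta)$, where $\theta=\ell_t(x)/2$. On its lattice this function is uniformly bounded, and it is positive and decreasing for $y\ge0$. It is within constant factors of ${\rm Ai}(y)$ for $0\le y\le2\log t$ [16]. Nothing else was used in (3), which therefore holds at heights up to $1+\log t$.

**(C) Unit windows.** For every interval $I$ of length at most one,
$$\mathbb P\big(\sup_I\hat A_t>r\big)\le Cr^4p(r),\tag{4}$$
for all $r\ge1$ in the case of the fixed point, and for $1\le r\le\log t$ in the case of PNG.

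For $A$ we use the Brownian comparison of [17]: an event of Wiener probability $\epsilon$ for the increments of $2^{-1/2}(A(u)-u^2)$ on $[-1,1]$ has probability at most $C\sqrt\epsilon$. So $A$ oscillates by more than $1/r$ on a given interval of length $r^{-4}$ with probability at most $Ce^{-cr^2}$. A union bound over a grid gives (4).

For PNG, a passage time over proper time $\theta$ exceeds $2\theta+r\theta^{1/3}$ with probability at most $\exp\{-\frac43r^{3/2}(1-Cr\theta^{-2/3})\}$ [18]. To pass to an interval we use a backward extension, as in [19]. Take $\epsilon=r^{-2}$ and consider the points $|x-x_0|\le(\epsilon t)^{2/3}$. If $\hat A_t>r$ at one of them, join it to $((1+\epsilon)x_0,-\epsilon t)$ through independent events at negative times. With conditional probability at least $1/2$, this loses at most $C(\epsilon t)^{1/3}$ against the law of large numbers. The standardized passage time of the long path then exceeds $r-Cr^{-2/3}$, which has probability at most $Cp(r)$. A unit window contains $O(r^{4/3})$ such intervals, and (4) follows.

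In particular, for PNG we have $\hat A_t\le\log t$ everywhere with probability $1-o(1)$. Facts (A) and (C) allow us to pass to the limit in $\sup(A_t+g_t)$ whenever $g_t$ decays linearly, uniformly in $t$, away from finitely many points.

&nbsp;

Our first two lemmas explain what the upper tail reveals about a profile. The proof of part (b) below is a variant of Pickands' double-sum method [20].

**Lemma 1.** *(a) For tame $g,g'$, the function $T[g]+T[g']-T[g\vee g']$ has level $\sup(g\wedge g')$. In particular $T[g]$ has level $\sup g$.*

*(b) There are universal sequences $r_n\to\infty$ and $I_n\ge r_n^{-C}p(r_n)$ with the following property. If a tame $g$ has a unique maximizer $u_0$, and $g(u_0+v)=-(\kappa+o(1))v^2$ with $\kappa>0$, then $T[g](r_n)\sim\kappa^{-1/2}I_n$.*

*Proof.* We first show that, for fixed $R$, large $r$ and $1/r\le\eta\le1$,
$$\mathbb P\big(A(u),A(u')>r\text{ for some }u,u'\in[-R,R],\ |u-u'|\ge\eta\big)\le r^Cp(r)e^{-\eta r/4}.\tag{5}$$
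As in (C), pass to a grid of mesh $r^{-4}$ and to the height $r-1/r$. We have $0\le K_+\le{\rm Ai}(y){\rm Ai}(y')/D$. Extending the integral for $K_-$ to the whole line adds a positive term and gives the Airy heat kernel. Therefore
$$K_-\le(4\pi D)^{-1/2}e^{D^3/12-D(y+y')/2}.$$
Integrating the pair density and summing over grid pairs with $D\ge\eta/2$ proves (5).

(a) The function is the probability that both suprema exceed $r$. A maximizer of $g\wedge g'$ gives the lower bound. For the upper bound let $l>\sup(g\wedge g')$. By (4), the region $|u|>R$ contributes level at most $l$ when $R$ is large. By semicontinuity there is $\eta>0$ such that $g(u)\wedge g'(u')\le l$ for $u,u'\in[-R,R]$ with $|u-u'|<\eta$. So either $A>r-l$ somewhere in $[-R,R]$, or $A>r-C$ at two points at least $\eta$ apart. Now apply (4) and (5).

(b) Let $\eta=n^{-3/4}$, and let $E$ be the event in (5) with $r=n$ and $R=2$. Call $u$ a *peak* if it is the leftmost maximizer of $A$ on $[u-\eta,u+\eta]$. Peaks form a stationary point process with spacings at least $\eta$. Let $\nu(y)$ be the intensity of peaks higher than $y$.

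Off $E$, if $A(u)>n$ for some $|u|\le1$, then $[-2,2]$ contains exactly one peak higher than $n$. It is within $\eta$ of $u$ and at least as high. Thus, for $y\ge n$,
$$1-F_2(y)-\mathbb P(E)\le\nu(y)\le Cny^4p(y).$$
It follows that $\nu(n)/\nu(n+n^{-1/2})\le n^C$. Hence some $r_n\in[n,n+n^{-1/2}]$ satisfies $\nu(r_n+1/n)\ge\nu(r_n)/2$. Put
$$I_n=\int\nu(r_n+u^2)\,du\ \ge\ n^{-1/2}\nu(r_n).$$

For $g=-\kappa u^2$ restricted to $|u|\le\delta\le1$, counting peaks gives
$$\int_{-\delta}^{\delta}\nu(r_n+\kappa u^2)\,du-Cn\,\mathbb P(E)\le T[g](r_n)\le\int\nu\big(r_n+\kappa(|u|-\eta)_+^2\big)du+\mathbb P(E).$$
The right integral equals $\kappa^{-1/2}I_n+2\eta\nu(r_n)$, and the left one differs from $\kappa^{-1/2}I_n$ by a negligible amount. Both bounds are therefore $\sim\kappa^{-1/2}I_n$. A general $g$ lies between two such parabolas near $u_0$, and by (a) the rest of $g$ contributes negligibly. ∎

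The next lemma assumes no decay of $g_t$. It says that many low points cannot combine to imitate a high one in the upper tail.

**Lemma 2.** *Suppose $\mathbb P(Z_t\le r_0)\ge\epsilon>0$ along a sequence $t\to\infty$. Then, for each $M\ge0$ and all large $r$,*
$$\limsup_t\,\mathbb P\big(A_t(u)+g_t(u)>r\text{ for some }u\text{ with }g_t(u)\le-M\big)\le Cr^6p(r+M),$$
*where $C=C(r_0,\epsilon,M)$.*

*Proof.* Take $r_0\ge1$ and $r\ge2r_0+6$. Let $-d_j$ be the maximum of $\min(g_t/\gamma,-M)$ on $[j,j+1]$, attained at $u_j$, and put $y_j=d_j+2r_0$. Omit the $j$ with $d_j=\infty$. For PNG omit also those with $d_j+r>\log t$, at a cost $o(1)$. With probability at least $\epsilon$ we have $\hat A_t(u_j)\le y_j$ for all $j$. We claim that
$$\sum_jy_j^{-2}p(y_j)\le C(\epsilon).\tag{6}$$

It suffices to consider finitely many $j$. Go through them in order of increasing $y_j$, and keep $j$ unless $|u_i-u_j|<R\sqrt{y_j}$ for some $i$ already kept.

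Let $N_j$ count the lines in $(y_j,y_j+1]$ at position $u_j$. Then ${\rm Var}\,N_j\le\mathbb EN_j$, because the kernel at one position is symmetric. By (3), for large $R$ and distinct kept indices,
$$\mathbb EN_j\ge cy_j^{-3/2}p(y_j),\qquad {\rm Cov}(N_i,N_j)\le CR^{-2}\,\mathbb EN_i\,\mathbb EN_j .$$
All $N_j$ vanish with probability at least $\epsilon$. Chebyshev's inequality, with $R=R(\epsilon)$ large, gives $\sum_{\rm kept}\mathbb EN_i\le2/\epsilon$.

An index $j$ rejected because of $i$ has $y_j\ge\max(y_i,|u_i-u_j|^2/R^2)$. All such indices, together with $i$, contribute at most $CRy_i^{-3/2}p(y_i)$ to the sum in (6). This proves (6).

By (4) and (6), the probability in the lemma is at most
$$o(1)+C\sup_{y\ge M}\,(y+r)^6\frac{p(y+r)}{p(y+2r_0)}.$$
For $r\ge2r_0+6$ the last expression decreases in $y$, so the supremum is at $y=M$. ∎

&nbsp;

We also need two analytic facts about the fixed point. For a profile $f\le C(1+|x|)$, let
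$$\Phi_f(t,x,r)=\mathbb P(\mathfrak h(t,x)>r),\qquad\text{so that}\qquad \Phi_f(1,x,\cdot)=T[f(u)-(u-x)^2].$$
We use the two-constants theorem in the following form. If a holomorphic function is bounded by $M$ on a disc and by $\epsilon\le M$ on its real diameter, then it is bounded by $\epsilon(M/\epsilon)^{C\eta}$ on the concentric disc with $\eta$ times the radius.

**Lemma 3.** *There are $\epsilon_0,c>0$ such that $\Phi_f$ extends holomorphically to $|t-1|<\epsilon_0$, $x\in\mathbb C$, $|\arg r|<\epsilon_0$. There $|\Phi_f|\le C_{f,R}\,e^{-c|r|^{3/2}}$ for $|x|\le R$.*

*Proof.* By [8], $1-\Phi_f=\det(I-K)_{L^2(r,\infty)}$, where $*$ denotes the transpose and
$$K=(S^-_{t,-x})^*S_{t,x}+S_{t,-x}^*S^+_{t,x}-(S^-_{t,-x})^*S^+_{t,x},$$
$$S_{t,x}(v,z)=t^{-1/3}e^{2x^3/3t^2+x(z-v)/t}\,{\rm Ai}\big(t^{-1/3}(z-v)+t^{-4/3}x^2\big),$$
$$S^\pm_{t,x}(v,z)=\mathbb E_v\big[S_{t,x-\tau}(B(\tau),z);\ \tau<\infty\big].$$
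Here $B$ is a Brownian motion of variance 2 started at $v$, and $\tau\ge0$ is its hitting time of the hypograph of $f(\pm\,\cdot)$.

On $\mathbb C$ we have $|{\rm Ai}(\zeta)|\le C\exp(-\frac23{\rm Re}\,\zeta^{3/2})$, with an exponent that is continuous and homogeneous. Choose $\epsilon_0$ small. Then for real $v$, $\tau\ge0$, $|\arg z|<\epsilon_0$ and $|x|\le R$,
$$\log|S_{t,x-\tau}(v,z)|\le-\tfrac23\tau^3-\tau(|z|-v)-\tfrac23(|z|-v+\tau^2)_+^{3/2}+\tfrac1{200}\big(\tau^3+|z|^{3/2}+|v|^{3/2}\big)+C_R.\tag{7}$$
If $v\le C(1+\tau)$, as is the case for $B(\tau)$, the right side is at most $C-\frac12(\tau^3+|z|^{3/2}+|v|^{3/2})$.

A path started at $v$ has $\tau\ge\sqrt{|v|}$ or $|B(\tau)|\ge|v|/2$, except with probability $2e^{-|v|^{3/2}/16}$. Hence
$$|S^\pm_{t,x}(v,z)|\le C\exp\big(-\tfrac12|z|^{3/2}-\tfrac1{16}|v|^{3/2}\big).$$
Together with (7) at $\tau=0$, this gives $|K(z,z')|\le Ce^{-c|z|^{3/2}-c|z'|^{3/2}}$. Hadamard's inequality, applied to the Fredholm series on $r+[0,\infty)$, finishes the proof. ∎

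**Lemma 4.** *If $\Phi_f(t,0,r)=\Phi_{\tilde f}(t,0,r)$ for all $t>0$ and all $r$, then $\{f(x),f(-x)\}=\{\tilde f(x),\tilde f(-x)\}$ for every $x$.*

*Proof.* The function $1-\Phi_f$ solves the KP equation in Hirota form [21, Remark 1.2]. This says that $\partial_x^2\Phi_f-\mathcal D\Phi_f$, with $\mathcal D=-4\partial_t\partial_r-\frac13\partial_r^4$, is a quadratic form with constant coefficients in $\Phi_f$ and its derivatives of order at most four.

Let $\Delta$ be the even part in $x$ of $\Phi_f-\Phi_{\tilde f}$, and put $Q=\partial_x^2\Delta-\mathcal D\Delta$. Take $r_0$ large and $\Lambda=r_0^{3/2}$. By (4), both tails are at most $e^{-1.3\Lambda}$ at the real points of a fixed small polydisc in the variables $(t-1,\,x,\,r/r_0-1)$. Use Lemma 3 and the two-constants theorem, one variable at a time. On a smaller fixed polydisc both tails are at most $e^{-1.1\Lambda}$. On half of that polydisc, $|Q|\le e^{-2\Lambda}$.

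Since $\Delta$ vanishes at $x=0$, we have there
$$\partial_x^{2n}\Delta=\sum_{j<n}\mathcal D^{\,n-1-j}\partial_x^{2j}Q .$$
Apply Cauchy's estimates at $(1,0,r_0)$ for $n\le\Lambda$. Each derivative in $t$ or $x$ costs at most $Cn$, and each derivative in $r$ at most $Cn/r_0\le C\sqrt n$. So the coefficient of $x^{2n}$ in $\Delta(1,x,r_0)$ is at most $C^ne^{-2\Lambda}$ in modulus.

Fix a real $x$. For small $\epsilon$, the terms with $n\le\epsilon\Lambda$ sum to $O(e^{-3\Lambda/2})$. By Lemma 3 the other terms sum to at most $C_R(|x|/R)^{2\epsilon\Lambda}$, which is also $O(e^{-3\Lambda/2})$ for large fixed $R$. Thus $\Delta(1,x,\cdot)$ has level $-\infty$.

Now $\Phi_f(1,x,\cdot)+\Phi_f(1,-x,\cdot)=T[g]+T[g']$, where $g,g'$ are the profiles $f(\pm u)-(u-x)^2$. Comparing levels shows that
$$\sup_u\{f(u)\vee f(-u)-(u-x)^2/t\}$$
is the same for $f$ and $\tilde f$ at $t=1$. By scaling this holds for every $t$. Letting $t\to0$ identifies $f(x)\vee f(-x)$. We may then subtract the common term $T[g\vee g']$. Lemma 1(a) identifies $f(x)\wedge f(-x)$ in the same way. ∎

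&nbsp;

We turn to the proof of Theorem 1. Call $\delta_t(x)=-g_t(t^{-2/3}x)\ge0$ the *depth* of $x$ at time $t$. Let $X(t)$ be the largest modulus of a point of depth zero, and put
$$U(t)=t^{-2/3}X(t),\qquad V(t)=1+U(t).$$
By (2), points of bounded depth are $O(t)$, and for PNG they are $o(t)$. For large $t$ the function $m$ is continuous.

Let $t'=t/(1-\epsilon)$ with $|\epsilon|\le\frac12$. Differentiating $\ell_{t'}-\ell_t$ with respect to $x^2$ gives, for points of finite depth,
$$(t'/t)^{1/3}\big[\delta_{t'}(x)-\delta_{t'}(y)\big]=\delta_t(x)-\delta_t(y)-\omega\,\epsilon\,t^{-4/3}(x^2-y^2).\tag{8}$$
Here $\omega=1$ for the fixed point. For PNG we have $\omega\ge1$, and $\omega\to1$ if $x,y=o(t)$.

Choosing $y$ of depth zero at time $t'$ yields
$$\delta_t(x)\ge\epsilon\, t^{-4/3}\big(x^2-X(t')^2\big).$$
So $X$ is nondecreasing, and by semicontinuity it is right continuous. Let $t_\pm$ be the values of $t'$ for $\epsilon=\pm1/(2V)$. The same inequality gives
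$$g_t(u)\le\tfrac12\big(W(t)+1\big)-\tfrac14\big||u|-U(t)\big|,\qquad W(t)=\frac{X(t_+)^2-X(t_-)^2}{V(t)\,t^{4/3}}.\tag{9}$$

*Step 1: the normalization is forced.* We first show that $\liminf W(t)<\infty$. Suppose $W(t)\ge K$ for all large $t$, and put $Y=X^2+t^{4/3}\le V^2t^{4/3}$. Then
$$\log\frac{Y(t_+)}{Y(t_-)}\ge\log\Big(1+\frac KV\Big)\ge\frac{\log(1+K)}V\ge\tfrac12\log(1+K)\,\log\frac{t_+}{t_-}.$$
A long compact time interval can be covered by finitely many intervals $(t_-,t_+)$ with overlap at most two. Hence $\liminf\log Y/\log t\ge\frac14\log(1+K)$. Since $Y=O(t^2)$, this bounds $K$.

By (9) and (4), $Z_t$ is therefore tight from above along some sequence. By (A), applied at a point of depth zero, it is tight from below along every sequence. So $e(t)=\mathbb E\arctan Z_t$ has a limit point below $\pi/2$.

Consider any sequence along which $e(t)$ stays away from $\pi/2$. Lemma 2 with $M=0$ shows that $Z_t$ is tight along it. The tail of every limit law lies between $1-F_2$ and $Cr^6p(r)$, so it has level zero. By the hypothesis and convergence of types, any two such limits are images of each other under an increasing affine map. Level zero forces this map to be the identity. Thus $e$ has exactly one limit point below $\pi/2$.

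The limit points of $e$ form an interval. For the fixed point this holds because $e$ is continuous. For PNG the supremum (1), restricted to the fixed set $|x|\le t/2$, is almost surely continuous in time at $t$. The restriction matters with probability $o(1)$, so the jumps of $e$ tend to zero.

We conclude that $Z_t$ converges to a law $G$ whose tail $\bar G=1-G$ has level zero. Convergence of types gives $\beta_t\sim{\rm const}\cdot t^{1/3}$.

*Step 2: the maximizer cannot jump far.* A *tie of order $n$* consists of a sequence $t\to\infty$ and points $x^1,\dots,x^n$, ordered by modulus, such that

- their depths tend to zero,
- their mutual distances are $\gg t^{2/3}$,
- $|x^n|-|x^1|\gg t^{2/3}$.

We show that there are no ties. By (A), a tie implies $G\le F_2^n$, so the orders are bounded. Suppose there is a tie, and take one of maximal order. Put
$$\epsilon=\frac{t^{4/3}}{(x^n)^2-(x^1)^2},\qquad t(s)=\frac t{1+s\epsilon},\qquad \sigma_i=\lim\frac{(x^i)^2-(x^1)^2}{(x^n)^2-(x^1)^2}.$$
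Then $0=\sigma_1\le\sigma_i\le\sigma_n=1$ and $\epsilon(1+t^{-2/3}|x^n|)\to0$. By (8), uniformly for $0\le s\le1$ and $|x-x^i|=O(t^{2/3})$,
$$\delta_{t(s)}(x)-\delta_{t(s)}(x^1)=(1+o(1))\,\delta_t(x)+\sigma_is+o(1).\tag{10}$$

We claim that there is $\eta>0$ with the following property. Eventually, for all $0\le s\le\eta$, every point of depth at most $\eta$ at time $t(s)$ is within $t^{2/3}/\eta$ of some $x^i$.

If not, there are $s\to0$ and points at distance $\gg t^{2/3}$ from all $x^i$ whose depth at time $t(s)$ tends to zero. If $\delta_{t(s)}(x^1)\to0$, then (10) gives a tie of order $n+1$. Otherwise we may assume that $\delta_{t(s)}(x^1)$ is bounded away from zero. By continuity we can then decrease $s$ so that this depth tends to zero as slowly as we like. If it does so slowly enough, (10) shows that a point of depth zero at time $t(s)$ is at distance $\gg t^{2/3}$ from all $x^i$. This is again a tie of order $n+1$. Both cases contradict maximality, and the claim follows.

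Let $g^i$ be the limit of $g_t(t^{-2/3}x^i+\cdot)$ restricted to $[-1/\eta,1/\eta]$. Then $\sup g^i=0$. By the claim and (10), $\delta_{t(s)}(x^1)\to0$ for $s\le\eta$, and the $i$th local profile at time $t(s)$ converges to $g^i-\sigma_is$. By Lemma 2, the points outside these windows contribute negligibly to the tail. So (A) gives
$$\bar G=\sum_iT[g^i-\sigma_is]+\text{negligible},\qquad s\in\{0,\eta\}.$$
Subtracting the two relations shows that $\sum_{\sigma_i>0}T[g^i]$ is negligible. But $T[g^n]$ has level zero. Hence there are no ties.

We deduce that, for each $S$ and all large $t$,
$$|X(t')-X(t)|\le C_S\,t^{2/3}\qquad\text{whenever }|\log(t'/t)|\le S/V(t).\tag{11}$$
Suppose first that $t'=t/(1-\epsilon)$ with $\epsilon>0$, $\epsilon V\to0$ and $X(t')-X(t)\gg t^{2/3}$. Choose $D\to\infty$ so slowly that $\epsilon D(V+D)\to0$ and $X(t')>X(t)+Dt^{2/3}$. Let $t''$ be the first time at which $X\ge X(t)+Dt^{2/3}$. By (8), the outermost maximizer of time $t$ has depth $O(\epsilon D(V+D))$ at all times in $[t,t'')$, and hence at $t''$. Together with the outermost maximizer of time $t''$ it forms a tie, which is impossible.

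So (11) holds for $t'>t$ and some $S=S_0>0$. Iterate this bound. After $j$ steps $V$ is at most $(1+jC)V(t)$, so any fixed $S$ is reached in boundedly many steps. For $t'<t$, start from $t'$ and use $V(t')\le e^{2S/3}V(t)$. This proves (11).

In particular $W$ is bounded, and (9) holds with a uniform constant at all large times.

*Step 3: an escaping maximizer sits on a parabola.* Consider any sequence of times with $U=U(t)\to\infty$. Let $g^\pm(v)$ be limits of $g_t(\pm(U+v))$, and define
$$\bar g=g^+\vee g^-,\qquad \mu(s)=\sup_v\{\bar g(v)+2sv\},\qquad g_s^\pm(v)=g^\pm(v)+2sv-\mu(s).$$
By (8), (9) and (11), $\mu$ is finite, and the two local profiles at time $t/(1-s/U)$ converge to the tame profiles $g^\pm_s$. Hence (A) gives
$$G=\big(1-T[g_s^+]\big)\big(1-T[g^-_s]\big)\qquad\text{for every }s\in\mathbb R.\tag{12}$$

We show that the convex function $\mu$ is $C^2$. Fix a compact interval of $s$. Choose $R$ so that, on this interval, $g_s^\pm\le-1-c(|v|-R)$ for $|v|>R$. Let $f^\pm(v)=g^\pm(v)+v^2$ on $[-R,R]$ and $-\infty$ elsewhere. Put $\tilde\mu(s)=\mu(s)-s^2$. By (4) and (12), uniformly in $s$,
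$$\Psi(s,r):=\Phi_{f^+}(1,s,r)+\Phi_{f^-}(1,s,r)=\bar G\big(r-\tilde\mu(s)\big)\big(1+O(e^{-\sqrt r})\big).$$
It follows that, as $k\to\infty$,
$$M_k(s):=\frac{\int_0^\infty e^{kr}\Psi(s,r)\,dr}{\int_{\mathbb R}e^{kr}\bar G(r)\,dr}=e^{k\tilde\mu(s)}\big(1+O(e^{-k/4})\big).$$
Indeed, both integrals are at least $e^{k^3/12-Ck}$, while the range $r\le k^2/16$ contributes at most $e^{k^3/16}$.

By Lemma 3, $M_k$ is entire and is bounded by $e^{Ck^3}$ on bounded sets. Let $s_0$ lie in a smaller interval. For real $s$ with $|s-s_0|\le1/k$, the ratio $M_k(s)/M_k(s_0)$ is bounded. By the two-constants theorem it is bounded on the complex disc $|s-s_0|\le k^{-4}$. So $\mu_k=k^{-1}\log M_k$ satisfies
$$|\mu_k'''|\le Ck^{11},\qquad|\mu_k-\tilde\mu|\le Ce^{-k/4}.$$
By interpolation, the $C^2$ norms of $\mu_{k+1}-\mu_k$ are summable. Thus $\mu\in C^2$.

The maximizer of $\bar g(v)+2sv$ is therefore unique and equals $v(s)=\mu'(s)/2$. Where $\mu''>0$, the map $s\mapsto v(s)$ is a local diffeomorphism, and $\bar g(v(s))=\mu(s)-s\mu'(s)$. This gives $\bar g'(v(s))=-2s$. Hence $\bar g$ is $C^2$ near $v(s)$, with second derivative $-2\kappa(s)$, where $\kappa(s)=2/\mu''(s)$.

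Near such a point the sets $E^\pm=\{g^\pm=\bar g\}$ are closed, so their boundaries are nowhere dense. If $v(s)$ lies on neither boundary, each of $g_s^\pm$ either satisfies the hypothesis of Lemma 1(b) or has a negative supremum. By (12),
$$\lim_n\bar G(r_n)/I_n=N\,\kappa(s)^{-1/2}\qquad\text{with }N\in\{1,2\}.\tag{13}$$
The left side does not depend on $s$. So the continuous function $\mu''$ takes at most two nonzero values, and it must be constant. Since $\bar g(0)=\mu(0)=0$, we obtain $\mu(s)=\rho s^2$ for some $\rho\ge0$. Maximizers converge to maximizers, so
$$t^{-2/3}\Big[X\Big(\frac t{1-s/U}\Big)-X(t)\Big]\longrightarrow\rho s.\tag{14}$$
By monotonicity the convergence is locally uniform in $s$.

Suppose $\rho>0$ and put $\kappa=1/\rho$. Then $\bar g(v)=-\kappa v^2$ for all $v$, and by stationarity $T[g_s^+\vee g_s^-]$ does not depend on $s$. By (12) and Lemma 1(a), $\sup(g_s^+\wedge g^-_s)$ is then a constant $-d\in[-\infty,0]$. The Legendre argument just used gives $g^+\wedge g^-=-\kappa v^2-d$. If $d>0$, the closed sets $E^\pm$ partition $\mathbb R$, so one of them is all of $\mathbb R$. In every case,
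$$G=F^{\rm par}_{1/\rho,\,d}.\tag{15}$$

*Step 4: the range of $\kappa$.* Assume $\limsup U(t)=\infty$. We choose a sequence in Step 3 for which $2/3\le\rho\le1$. Define
$$t_{j+1}=t_je^{1/V(t_j)},\qquad U_j=U(t_j),\qquad \rho_j=\frac{\log(X(t_{j+1})/X(t_j))}{\log(t_{j+1}/t_j)}.$$
Then $t_j\to\infty$, the $U_j$ are unbounded, and $U_{j+1}\le U_j+C$ by (11).

By (14), every subsequence with $U_j\to\infty$ has a further subsequence on which $\rho_j$ and $\rho_{j+1}$ both tend to the constant $\rho$ of Step 3. In particular $\rho_{j+1}-\rho_j\to0$ as $U_j\to\infty$.

There are indices $j$ with $U_j$ arbitrarily large and $U_{j+1}\ge U_j$, that is, $\rho_j\ge2/3$. Given $\eta>0$, let $j'\ge j$ be the first index with $\rho_{j'}\le1+\eta$. It exists because $X(t)=O(t)$. The sequence $U_i$ increases from $j$ to $j'$. If $j'>j$, then $\rho_{j'-1}>1+\eta$, and so $\rho_{j'}\ge1$ when $U_j$ is large. In either case $\rho_{j'}\in[2/3,1+\eta]$.

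Letting $\eta\to0$ produces the required sequence, and (15) gives alternative (ii).

*Step 5: a confined maximizer sits on a square root.* Assume that $U(t)$ stays bounded. Then $m_0(t)=m(t)-\ell_t(0)$ satisfies
$$m_0(2t)-m_0(t)\le CX(2t)^2/t\le Ct^{1/3}.$$
Hence $m_0(t)\le Ct^{1/3}$. Taking $t=|x|^{3/2}$ shows that $f(x)\le C(1+\sqrt{|x|})$.

Let $\varphi$ be a subsequential limit of $n^{-1/3}f(n^{2/3}x)$. Then $\varphi(0)=0$ and $\varphi(x)\le C\sqrt{|x|}$. Passing to the limit in $Z_{nt}$ gives, for every $t>0$,
$$\Phi_\varphi(t,0,r)=\bar G\big(t^{-1/3}(r-\mu(t))\big),\qquad\text{where now}\quad\mu(t)=\max_x\{\varphi(x)-x^2/t\}.\tag{16}$$
By Lemma 3 and scaling, the left side is real analytic for $r>0$. So $\bar G$ is analytic on a half-line, where its derivative is not identically zero. Inverting $\bar G$ locally shows that $\mu$ is real analytic. All maximizers in (16) therefore have the same modulus $\xi(t)$, with $\xi^2=t^2\mu'$ and $\xi\le Ct^{2/3}$.

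Suppose $\xi\not\equiv0$. Then $\xi>0$ and $\xi'>0$ on some interval. There $\bar\varphi(x)=\varphi(x)\vee\varphi(-x)$ satisfies $\bar\varphi(\xi)=\mu+\xi^2/t$, and hence $\bar\varphi'(\xi)=2\xi/t$. The symmetrized and rescaled profile thus has a quadratic maximum with coefficient
$$\kappa(t)=1-\tfrac t2\,\bar\varphi''(\xi)=\frac{\xi}{t\xi'} .$$
The origin is not a maximizer. By Lemma 1(a), $\bar G$ is the sum of the tails from the two half-lines, up to a negligible term.

The argument for (13) now applies, and shows that $\kappa$ is constant on the interval. So $\xi^2$ is a multiple of $t^{2/\kappa}$ there, and by analyticity for all $t>0$. The bound $\xi\le Ct^{2/3}$, valid for all $t>0$, forces $\kappa=3/2$. Since $\mu(0+)=0$, the function $\mu$ is a multiple of $t^{1/3}$. This is also true if $\xi\equiv0$.

By (16), $\Phi_\varphi(t,0,r)$ then depends only on $t^{-1/3}r$. So Lemma 4 applies to $\varphi$ and $\lambda^{-1/2}\varphi(\lambda\,\cdot)$ for every $\lambda>0$. It follows that the larger and the smaller of $\varphi(x),\varphi(-x)$ are both multiples of $\sqrt x$ for $x>0$, where $-\infty$ is allowed as a coefficient. If the two coefficients differ, semicontinuity and the connectedness of $(0,\infty)$ show that the larger one belongs to the same side throughout. This is alternative (i).

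Finally, suppose $f(x)\le-c|x|$ for large negative $x$. Then $g^-\equiv-\infty$ in Step 3, and $\varphi=-\infty$ on $x<0$ in Step 5. This completes the proof of Theorem 1. ∎

&nbsp;

To prove Theorem 2 we adapt the examples of [11]. For (i), take $f(x)=\lfloor a\sqrt x\rfloor$ and $f(-x)=\lfloor b\sqrt x\rfloor$ for $x\ge0$. On a side whose coefficient is $-\infty$, use $\lfloor-x^{3/4}\rfloor$ or $\lfloor-x\rfloor$ instead. The profiles $g_t$ are uniformly tame and converge to the required one, so (A) and (C) give the limit.

For (ii), let $\psi(0)=0$ and
$$\psi'(x)=\begin{cases}1/\log(2+x),&\kappa=1,\\ (1+x)^{1-\kappa},&1<\kappa<3/2,\\ (9+x)^{-1/2}\log(9+x),&\kappa=3/2.\end{cases}$$
In all three cases $\psi$ is concave, and
$$\psi'\to0,\qquad\sqrt x\,\psi'\to\infty,\qquad x\psi''/\psi'\to1-\kappa.$$
Put $\vartheta(x)=2x/\psi'(x)$, and for $x\ge0$ define
$$f(x)=\lfloor\psi(x)\rfloor,\qquad f(-x)=\lfloor\psi(x)-d\,\vartheta(x)^{1/3}\rfloor .$$
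If $d=\infty$, take $f(-x)=\lfloor-x^{3/4}\rfloor$ or $\lfloor-x\rfloor$.

The maximizer $x_t$ of $\psi+\ell_t$ satisfies $\vartheta(x_t)\sim t$, so $t^{2/3}\ll x_t\ll t$. The second derivative of $\psi+\ell_t$ is at most $-2/t$ on its domain. Within $O(t^{2/3})$ of $x_t$ it equals $-(2\kappa+o(1))/t$. So $g_t$ decays quadratically away from the two points $\pm t^{-2/3}x_t$, and near them it converges to $-\kappa v^2$ and $-\kappa v^2-d$. Facts (A) and (C) give the limit $F^{\rm par}_{\kappa,d}$. ∎

&nbsp;

We now return to the scaling theory of [2]. Table I records exactly what the macroscopic shape tells us about the limit law. In its first row $g_t$ converges to a single point, so the limit always exists.

**Table I.** All limit laws at $x=0$ for deterministic data, in either model.

| Initial profile | Position of the ray | Possible limits of $Z_t$ |
|---|---|---|
| decreasing linearly on both sides | inside a curved piece | $F_2$ |
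| decreasing linearly on the left, $o(x)$ on the right | endpoint of a flat piece | $F^{\rm sq}_{a,-\infty}$, and $F^{\rm par}_\kappa$ with $1\le\kappa\le\frac32$ |
| sublinear on both sides | inside a flat piece | $F^{\rm sq}_{a,b}$, and $F^{\rm par}_{\kappa,d}$ with $1\le\kappa\le\frac32$ |

By Lemma 1(b), the laws $F^{\rm par}_\kappa$ are of different types for different $\kappa$. Each of the last two rows therefore contains a continuum of laws.

Theorem 1 also gives exclusions. Every law on the list has a tail of level zero, which rules out Gaussian and Gumbel limits. By Lemma 1, every law on the list also satisfies
$$\bar G(r_n)\le(2+o(1))\big(1-F_1(2^{2/3}r_n)\big).$$
For (ii) this holds because $\kappa\ge1$. In (i), either the profile lies below $-u^2$, or it has at most two maxima, each with $\kappa=3/2$.

On the other hand, the Painlevé formulas in [2,4] give $1-F_0(r)\sim4\,(1-F_1(r))$. The only affine image of $F_0$ with a tail of level zero is thus $F_0(2^{2/3}r)$, and it violates the bound. So no deterministic profile satisfying (2) produces the third distribution of [2], under any normalization.

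In summary, under (2) the one-point limit laws for deterministic initial data form two explicit families, and a flat macroscopic shape is compatible with every member of both. The argument does not cover random initial data, limits along sparse sequences of times, or PNG profiles that rise linearly. A natural next question is the corresponding classification for initial surfaces with stationary increments.

&nbsp;

[1] M. Kardar, G. Parisi, and Y.-C. Zhang, Phys. Rev. Lett. **56**, 889 (1986).

[2] M. Prähofer and H. Spohn, Phys. Rev. Lett. **84**, 4882 (2000).

[3] J. Baik, P. Deift, and K. Johansson, J. Amer. Math. Soc. **12**, 1119 (1999).

[4] J. Baik and E. M. Rains, J. Stat. Phys. **100**, 523 (2000); Duke Math. J. **109**, 205 (2001).

[5] M. Prähofer and H. Spohn, J. Stat. Phys. **108**, 1071 (2002).

[6] K. Johansson, Commun. Math. Phys. **242**, 277 (2003).

[7] I. Corwin, Z. Liu, and D. Wang, Ann. Appl. Probab. **26**, 2030 (2016).

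[8] K. Matetski, J. Quastel, and D. Remenik, *The KPZ fixed point*, Acta Math. **227**, 115 (2021).

[9] P. L. Ferrari and P. Nejjar, Probab. Theory Relat. Fields **161**, 61 (2015).

[10] S. Chhita, P. L. Ferrari, and H. Spohn, Ann. Appl. Probab. **28**, 1573 (2018).

[11] J. Quastel and D. Remenik, *How flat is flat in random interface growth?*, Trans. Amer. Math. Soc. **371**, 6047 (2019); arXiv:1606.09228.

[12] J. Quastel and C. A. Rodriguez, *Airy path integral representation for the Kadomtsev–Petviashvili equation*, arXiv:2611.31500.

[13] B. Gnedenko, Ann. of Math. **44**, 423 (1943).

[14] D. Dauvergne and B. Virág, *The scaling limit of the longest increasing subsequence*, arXiv:2104.08210.

[15] A. Borodin and G. Olshanski, *Stochastic dynamics related to Plancherel measure on partitions*, Amer. Math. Soc. Transl. Ser. 2 **217**, 9 (2006).

[16] *NIST Digital Library of Mathematical Functions*, Chapter 10, in particular §§10.14 and 10.20.

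[17] J. Calvert, A. Hammond, and M. Hegde, *Brownian structure in the KPZ fixed point*, Astérisque **441** (2023).

[18] T. Seppäläinen, Probab. Theory Relat. Fields **112**, 221 (1998).

[19] R. Basu, V. Sidoravicius, and A. Sly, arXiv:1408.3464.

[20] J. Pickands III, Trans. Amer. Math. Soc. **145**, 51 (1969).

[21] J. Quastel and D. Remenik, *KP governs random growth off a one dimensional substrate*, Forum Math. Pi **10**, e10 (2022); arXiv:1908.10353.
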